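Claude

*Autonomous unpublished manuscript*

*Research Article*

# Finite and Infinite Length of Auxiliary Principle Iterations for Fuzzy Mixed Variational-Like Inequalities

The length of the sequence generated by the auxiliary principle algorithm is studied for solvable, strongly monotone, Lipschitz mixed variational-like inequalities for fuzzy mappings. The step size lies in the usual range, and the auxiliary function is only assumed to be $\eta$-strongly convex and continuously differentiable. Suppose that the skew-symmetric bifunction is given by a potential and a Lipschitz $\eta$-monotone operator, and that either the space is a Hilbert space or $\eta(u,v)=u-v$. It is shown that the length is then finite and that the selections of the fuzzy mappings converge at a polynomial rate. The Lipschitz condition on this operator cannot be replaced by a Hölder condition of any exponent less than one. Finite-dimensional examples are constructed, in $\mathbb R^5$ for exponents below $1/2$, in which the length is infinite and every admissible sequence of selections diverges. They disprove the assertion about selections in a convergence theorem of Kumam and Petrot.

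## 1. Introduction

Variational inequalities for fuzzy mappings, which combine the fuzzy sets of Zadeh [1] with variational inequality theory, go back to Chang and Zhu [2]. A standard method for solving them is the auxiliary principle technique of Glowinski et al. [3] and Cohen [4]. It was adapted to variational-like inequalities by Ansari and Yao [5], to set-valued mappings by Huang and Deng [6], and to fuzzy mappings by Chang et al. [7]. Kumam and Petrot [8] treated fuzzy mappings together with a skew-symmetric bifunction in a reflexive Banach space. When $\eta(u,v)=u-v$, the method is a Bregman forward-backward splitting [9] and includes mirror descent.

Besides the iterates $u_n$, the algorithm of [8] produces selections $x_n,y_n$ of two fuzzy mappings by the rule of Nadler [10]. This rule gives $\|x_{n+1}-x_n\|\le C\|u_{n+1}-u_n\|$. In the proof of [8, Theorem 4.3] it is inferred that $\{x_n\}$ is a Cauchy sequence because $\{u_n\}$ converges. The inference is justified if $\{u_n\}$ has *finite length*, that is, if $\sum\|u_{n+1}-u_n\|<\infty$, but this is not shown there. It is therefore natural to ask whether the length is finite, and whether the selections really converge.

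The results known to us need more from the data. Let $D$ be the Bregman distance of the auxiliary function and $\hat u$ the solution. If the auxiliary function has a Lipschitz derivative, the convergence is linear. In finite dimensions, Azizian et al. [11] obtained $D(\hat u,u_n)=O(n^{-p/(2-p)})$ when $D(\hat u,u)=O(\|u-\hat u\|^p)$ with $0<p<2$. Such a rate yields finite length if $p>1$, whereas continuous differentiability guarantees only the critical value $p=1$. The finite length theorems based on the Kurdyka–Łojasiewicz inequality [12] concern minimization, and here there is no objective function.

In this paper, we show that the answer depends on the regularity of the bifunction. We consider $\varphi(u,v)=f(v)+\langle Mu,\eta(v,u)\rangle$ with $M$ an $\eta$-monotone operator. We keep the monotonicity, Lipschitz, and step size conditions of [8], and assume that a solution exists and that the auxiliary function is of class $C^1$. In Section 3 we prove that the length is finite if $M$ is Lipschitz, provided that the space is a Hilbert space or $\eta(u,v)=u-v$. To our knowledge this is new even for unconstrained mirror descent with a strongly monotone Lipschitz operator. In Section 4 we construct, for every $\theta<1$, a finite-dimensional problem with a locally $\theta$-Hölder operator $M$ for which the length is infinite and the selections are forced to travel around a circle forever.

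Several ingredients have precedents. Testing an evolution against its earlier states is an idea of Alt and Luckhaus [13], and combining such tests with a Fourier multiplier is in the spirit of Zames and Falb [14]. The spiral in Section 4 is modeled on the nested convex sets with nonsummable Hausdorff distances of Bolte et al. [15]. Counterexamples based on convex interpolation and on cycles of roots of unity appear in [16] and [17], respectively.

## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$, and let $K\subset E$ be nonempty and convex. We write $CB(E^*)$ for the nonempty closed bounded subsets of $E^*$, and $H$ for the Hausdorff metric.

A fuzzy mapping $T$ assigns to each $u\in K$ a function $T_u:E^*\to[0,1]$. As in [8], we assume that each $T_u$ is upper semicontinuous and that, for a given level function $b:K\to[0,1]$, the cut sets
$$\widetilde T(u)=\{x\in E^*:T_u(x)\ge b(u)\}$$
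belong to $CB(E^*)$. Every mapping $K\to CB(E^*)$ arises in this way from characteristic functions, with $b\equiv1$.

Let $T,A$ be two such fuzzy mappings, and let $N:E^*\times E^*\to E^*$, $\eta:K\times K\to E$, and $\varphi:K\times K\to\mathbb R$. The problem of [8] is to find $u\in K$, $x\in\widetilde T(u)$, and $y\in\widetilde A(u)$ such that
$$\langle N(x,y),\eta(v,u)\rangle+\varphi(u,v)-\varphi(u,u)\ge0,\quad\forall v\in K.\tag{2.1}$$

*Definition 2.1.* (i) The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0$ for all $u,v\in K$.

(ii) A mapping $M:K\to E^*$ is *$\eta$-monotone* if $\langle Mu-Mv,\eta(u,v)\rangle\ge0$ for all $u,v\in K$.

(iii) A Fréchet differentiable function $\psi:K\to\mathbb R$ is *$\eta$-strongly convex* with constant $\mu>0$ if
$$D(v,u):=\psi(v)-\psi(u)-\langle\psi'(u),\eta(v,u)\rangle\ge\frac\mu2\|u-v\|^2,\quad\forall u,v\in K.$$

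*Algorithm 2.2* (see [8, Algorithm 4.2]). Given $\rho>0$, $u_0\in K$, $x_0\in\widetilde T(u_0)$, and $y_0\in\widetilde A(u_0)$, let $u_{n+1}\in K$ satisfy
$$\langle\rho N(x_n,y_n)+\psi'(u_{n+1})-\psi'(u_n),\eta(v,u_{n+1})\rangle+\rho\varphi(u_{n+1},v)-\rho\varphi(u_{n+1},u_{n+1})\ge0\tag{2.2}$$
for all $v\in K$. Choose $x_{n+1}\in\widetilde T(u_{n+1})$ with
$$\|x_{n+1}-x_n\|\le\Big(1+\frac1{n+1}\Big)H\big(\widetilde T(u_{n+1}),\widetilde T(u_n)\big),\tag{2.3}$$
and choose $y_{n+1}\in\widetilde A(u_{n+1})$ by the same rule.

*Assumption 2.3.* There are positive constants $\alpha,\beta,\delta,\tau,\mu$ such that the following conditions hold.

(a) $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$ for all $u,v,z\in K$.

(b) For all $u,v\in K$, $x\in\widetilde T(u)$, $x'\in\widetilde T(v)$, $y\in\widetilde A(u)$, and $y'\in\widetilde A(v)$,
$$\langle N(x,\cdot)-N(x',\cdot),\eta(u,v)\rangle\ge\tau\|N(x,\cdot)-N(x',\cdot)\|^2,$$
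$$\langle N(\cdot,y)-N(\cdot,y'),\eta(u,v)\rangle\ge\beta\|u-v\|^2,\qquad\|N(\cdot,y)-N(\cdot,y')\|\le\alpha\|u-v\|.$$

(c) $\widetilde T$ and $\widetilde A$ are Lipschitz continuous with respect to $H$.

(d) $\varphi$ is skew-symmetric, $\psi$ is $\eta$-strongly convex with constant $\mu$, and $\psi'$ is continuous.

(e) $0<\rho<2\tau\mu\beta/(\delta^2(\tau\alpha^2+\beta))$.

(f) Problem (2.1) has a solution $(\hat u,\hat x,\hat y)$.

By (a), $\eta(u,u)=0$ and $\eta(u,v)=-\eta(v,u)$. The next two lemmas rest on the computation in [8, (4.16)–(4.18)].

**Lemma 2.4.** *Under Assumption 2.3, the value $F(u):=N(x,y)$ does not depend on the choice of $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$. The mapping $F$ is Lipschitz with constant $\alpha+\delta/\tau$, and $\langle F(u)-F(v),\eta(u,v)\rangle\ge\beta\|u-v\|^2$. Moreover, there are $c>0$ and $\mu_0\in(0,\mu)$ such that*
$$\rho\langle F(u)-F(v),\eta(u,v)+h\rangle\ge c\|u-v\|^2-\frac{\mu_0}{2\delta^2}\|h\|^2,\quad\forall u,v\in K,\ h\in E.\tag{2.4}$$

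*Proof.* In the notation of (b), put $P=N(x,y)-N(x',y)$ and $Q=N(x',y)-N(x',y')$. Then $\|P\|\le(\delta/\tau)\|u-v\|$ and $\|Q\|\le\alpha\|u-v\|$. Together with (b), this proves the assertions preceding (2.4). For $0<\beta'<\beta$,
$$\begin{aligned}\langle P+Q,\eta(u,v)+h\rangle&\ge\tau\|P\|^2-\|P\|\|h\|+\beta\|u-v\|^2-\alpha\|u-v\|\|h\|\\&\ge(\beta-\beta')\|u-v\|^2-\Big(\frac1{4\tau}+\frac{\alpha^2}{4\beta'}\Big)\|h\|^2.\end{aligned}$$
By (e), the number $\mu_0=2\rho\delta^2(1/(4\tau)+\alpha^2/(4\beta'))$ is less than $\mu$ when $\beta'$ is close to $\beta$. □

For a sequence generated by Algorithm 2.2, put
$$d_n=\|u_n-u_{n-1}\|,\qquad z_n=\eta(u_n,\hat u),\qquad f_n=\langle F(\hat u),z_n\rangle+\varphi(\hat u,u_n)-\varphi(\hat u,\hat u).$$
Since $\hat u$ solves (2.1), we have $f_n\ge0$.

**Lemma 2.5.** *Under Assumption 2.3, for all $v\in K$ and $n\ge1$,*
$$D(v,u_{n-1})-D(v,u_n)\ge\frac\mu2d_n^2+\rho\big[\langle F(u_{n-1}),\eta(u_n,v)\rangle+\varphi(u_n,u_n)-\varphi(u_n,v)\big].\tag{2.5}$$
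*Furthermore, $u_n\to\hat u$ and*
$$\sum_{n\ge\ell}\big(\|u_n-\hat u\|^2+d_n^2+f_n\big)=O(1/\ell).\tag{2.6}$$

*Proof.* By (a), the left side of (2.5) equals $D(u_n,u_{n-1})+\langle\psi'(u_n)-\psi'(u_{n-1}),\eta(v,u_n)\rangle$. Thus (2.5) follows from (2.2).

Put $\Delta_n=D(\hat u,u_n)$ and take $v=\hat u$. Skew-symmetry and (2.4), with $h=\eta(u_n,u_{n-1})$, give
$$\Delta_{n-1}-\Delta_n\ge c\|u_{n-1}-\hat u\|^2+\frac{\mu-\mu_0}2d_n^2+\rho f_n.\tag{2.7}$$
Hence $u_n\to\hat u$, and $\{\psi'(u_n)\}$ is bounded. Therefore
$$\Delta_n\le\Delta_n+D(u_n,\hat u)=\langle\psi'(u_n)-\psi'(\hat u),z_n\rangle\le C\|u_n-\hat u\|.$$
Now (2.7) yields $\Delta_n\le\Delta_{n-1}-cC^{-2}\Delta_{n-1}^2$, so $\Delta_n=O(1/n)$. Summing (2.7) gives (2.6). □

Applying the Cauchy–Schwarz inequality to (2.6) on dyadic blocks gives only $\sum_{j\le n}d_j=O(\log n)$. The question is whether this logarithm can be removed.

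Two extension results will be used in Section 4. We write $|\cdot|$ for a Euclidean or Hilbert norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$.

**Lemma 2.6** (see Azagra and Mudarra [18]). *Let $Z\subset\mathbb R^d$ be compact, and let $\chi:Z\to\mathbb R$ and $w:Z\to\mathbb R^d$ be continuous. Suppose that $\chi(u)\ge\chi(v)+\langle w(v),u-v\rangle$ for all $u,v\in Z$, and that equality implies $w(u)=w(v)$. Then $\chi$ extends to a convex $C^1$ function on $\mathbb R^d$ with $\chi'=w$ on $Z$.*

**Lemma 2.7.** *If $Z\subset\mathbb R^d$ is nonempty and compact, then every $\gamma$-Lipschitz mapping $X:Z\to CB(\mathbb R^d)$ has a $12\gamma$-Lipschitz extension $\bar X:\mathbb R^d\to CB(\mathbb R^d)$.*

*Proof.* We use a construction of Whitney type. Put $r(u)=\operatorname{dist}(u,Z)$ and $R_z(u)=3\gamma(2r(u)-|u-z|)$. Each $R_z$ is $9\gamma$-Lipschitz. Let $\bar X(u)$ be the closure of the union of the sets $X(z)+R_z(u)\mathbb B$ over those $z\in Z$ with $R_z(u)\ge0$. This set is nonempty and bounded, and $\bar X=X$ on $Z$.

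Let $R_z(u)\ge0$, $x\in X(z)+R_z(u)\mathbb B$, and $t=|u-u'|$. If $R_z(u')\ge0$, then $\operatorname{dist}(x,\bar X(u'))\le9\gamma t$. Otherwise $R_z(u)\le9\gamma t$. In that case a point $z'\in Z$ nearest to $u'$ satisfies $|z-z'|\le3r(u')+3t$ and $R_{z'}(u')=3\gamma r(u')$. Hence $\operatorname{dist}(x,\bar X(u'))\le12\gamma t$. □

## 3. The Finite Length Theorem

We shall test (2.5) against all earlier iterates, using the weights of a fractional difference of small order $a\in(0,1)$. Define $k_t$ by
$$(1-z)^a=1-\sum_{t\ge1}k_tz^t,\qquad|z|\le1.$$
Then $k_1=a$ and $k_{t+1}=k_t(t-a)/(t+1)$. The numbers $k_t$ are positive and decreasing, $\sum k_t=1$, and $k_t=O(t^{-1-a})$. For $s\ge2$, put
$$p_s=k_{s-1}-2k_s+k_{s+1}=\frac{(1+a)(2+a)}{s(s+1)}k_{s-1}>0.$$
Summation by parts gives $k_t=\sum_{s>t}(s-t)p_s$. In particular, $\sum(s-1)p_s=a$ and $\sum s(s-1)p_s=2$. If $I$ ranges over the finite intervals of integers and $|I|$ denotes cardinality, it follows that
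$$k_{n-j}=\sum_{I\ni j,n}p_{|I|}\quad(j<n),\qquad\sum_{s\ge2}s^2p_s\le2+2a.\tag{3.1}$$

**Lemma 3.1.** *For square summable sequences $X,Y$ in a real Hilbert space, indexed by $\mathbb Z$, put $\mathcal B(X,Y)=\sum_{j<n}k_{n-j}\langle X_n,Y_n-Y_j\rangle$. Then, with $\kappa=\tan(\pi a/2)$,*
$$\mathcal B(X,Y)+\mathcal B(Y,X)=\sum_{j<n}k_{n-j}\langle X_n-X_j,Y_n-Y_j\rangle,$$
$$|\mathcal B(X,Y)-\mathcal B(Y,X)|\le\kappa\big(\mathcal B(X,X)+\mathcal B(Y,Y)\big).$$

*Proof.* The identity follows by expanding both sides and using $\sum k_t=1$. The form $\mathcal B$ has the Fourier multiplier $\omega(\xi)=(1-e^{-\mathrm i\xi})^a$. Since $\operatorname{Re}(1-e^{-\mathrm i\xi})\ge0$, we have $|\operatorname{Im}\omega|\le\kappa\operatorname{Re}\omega$. By Parseval's identity, with normalized measure on the circle,
$$|\mathcal B(X,Y)-\mathcal B(Y,X)|\le2\int|\operatorname{Im}\omega|\,|\widehat X|\,|\widehat Y|\le\kappa\int\operatorname{Re}\omega\,\big(|\widehat X|^2+|\widehat Y|^2\big).$$
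The last integral is $\mathcal B(X,X)+\mathcal B(Y,Y)$. □

**Theorem 3.2.** *Let Assumption 2.3 hold with*
$$\varphi(u,v)=f(v)+\langle Mu,\eta(v,u)\rangle,\tag{3.2}$$
*where $f:K\to\mathbb R$, and $M:K\to E^*$ is $\eta$-monotone and Lipschitz on a neighborhood of $\hat u$ in $K$. Suppose that either*

(i) *$E$ is a Hilbert space, or*

(ii) *$\eta(u,v)=u-v$.*

*Then there is $a>0$, depending only on $\alpha,\beta,\delta,\tau,\mu,\rho$ and the Lipschitz constant of $M$, such that all sequences generated by Algorithm 2.2 satisfy*
$$\sum_{j\ge n}\|u_{j+1}-u_j\|=O(n^{-a/2}).\tag{3.3}$$
*Moreover, $(u_n,x_n,y_n)$ converges strongly, at the rate $O(n^{-a/2})$, to a solution of (2.1).*

*Proof.* The number $a\in(0,1)$ will be fixed in Step 5.

*Step 1: a Hilbert norm.* In case (i), put $E_0=E$. In case (ii), let $E_0$ be the closed span of $K-K$. A standard argument shows that $E_0$ has an equivalent Hilbert norm.

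Indeed, let $Y$ be the direction space of the affine hull of finitely many points of $K$. By Rademacher's theorem, $u\mapsto F(u)|_Y$ is differentiable at some relative interior point of their convex hull. By Lemma 2.4, the derivative defines a quadratic form $Q_Y$ on $Y$ with
$$\beta\|h\|^2\le Q_Y(h)\le(\alpha+\delta/\tau)\|h\|^2.$$
A pointwise limit of a subnet of $\{Q_Y\}$, as $Y$ increases, gives the required norm.

In both cases $z_n\in E_0$. Put
$$G_n=F(u_{n-1})+Mu_n-F(\hat u)-M\hat u.$$
We restrict $G_n$ to $E_0$ and identify it with a vector of the Hilbert space $(E_0,|\cdot|)$. Call a nonnegative sequence $\{s_n\}$ *small* if $\sum_{n\ge\ell}s_n=O(1/\ell)$. By (2.6), the sequences $|G_n|^2$, $|z_n|^2$, $d_n^2$, $f_n$, and $\|u_{n-1}-\hat u\|^2$ are small.

*Step 2: a cutoff.* Let $\ell$ be so large that $M$ is Lipschitz, with the given constant, on a neighborhood containing all $u_n$ with $n\ge\ell$. For $n\in\mathbb Z$, put $\zeta_n=\min\{1,\max\{0,n/\ell-1\}\}$. Sequences are extended by zero where they are undefined. For an array $\Omega(n,j)$, write
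$$[\![\Omega]\!]=\sum_{j<n}k_{n-j}\zeta_j^2\,\Omega(n,j).$$
The sign $\approx$ will mean equality up to $O(\ell^{-1-a})$. Consider the four weights
$$k_{n-j}\zeta_j^2,\qquad k_{n-j}\zeta_j\zeta_n,\qquad\sum_{I\ni j,n}p_{|I|}\zeta_{\min I}^2,\qquad k_{n-j}\zeta_n^2.\tag{3.4}$$
By (3.1), any two of them differ by at most $\varepsilon_{n-j}:=2\sum_{I\ni j,n}p_{|I|}\min\{1,|I|/\ell\}$, and
$$\sum_{t\ge1}\varepsilon_t\le\sum_{s\ge2}s^2p_s\min\{1,s/\ell\}=O(\ell^{-a}).$$
The first three weights vanish for $j\le\ell$, and all four vanish for $n\le\ell$. Consequently, if $|\Omega(n,j)|\le s_n+s_j$ with $\{s_n\}$ small, then the first three weights give the same sum up to $O(\ell^{-1-a})$. If $|\Omega(n,j)|\le s_n$, the fourth may be used as well.

Let each of $X,Y$ be one of the sequences $G,z$. Expanding the inner products and changing the weight term by term, we obtain
$$[\![\langle X_n,Y_n-Y_j\rangle]\!]\approx\mathcal B(\zeta X,\zeta Y),\qquad[\![\langle X_n-X_j,Y_n-Y_j\rangle]\!]\approx\mathcal B(\zeta X,\zeta Y)+\mathcal B(\zeta Y,\zeta X).$$
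Hence, by Lemma 3.1,
$$2[\![\langle G_n,z_n-z_j\rangle]\!]\ge[\![\langle G_n-G_j,z_n-z_j\rangle]\!]-\frac\kappa2[\![\,|G_n-G_j|^2+|z_n-z_j|^2\,]\!]-O(\ell^{-1-a}).\tag{3.5}$$
Define the finite quantities
$$S=\sum_n\zeta_n^2d_n^2,\qquad V=[\![\,\|u_{n-1}-u_{j-1}\|^2\,]\!].$$
Since $\sum k_t=1$, the same change of weights gives $[\![d_n^2]\!]\approx[\![d_j^2]\!]=S$ and $[\![f_n-f_j]\!]\approx0$.

*Step 3: an upper bound.* Take $v=u_j$ in (2.5). In view of (3.2),
$$\Theta(n,j):=\frac\mu2d_n^2+\rho\langle G_n,z_n-z_j\rangle+\rho(f_n-f_j)\le D(u_j,u_{n-1})-D(u_j,u_n).$$
Therefore $\sum_{t=1}^s\Theta(j+t,j)\le-D(u_j,u_{j+s})\le0$ for every $s$. As $k_t$ is positive and decreasing, Abel summation gives $\sum_tk_t\Theta(j+t,j)\le0$. Multiplying by $2\zeta_j^2$ and summing over $j$, we get
$$\mu S+2\rho[\![\langle G_n,z_n-z_j\rangle]\!]\le O(\ell^{-1-a}).\tag{3.6}$$

*Step 4: a lower bound.* We claim that, for every finite interval $I$ of positive integers,
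$$\sum_{\substack{j,n\in I\\ j<n}}\Big(\rho\langle G_n-G_j,z_n-z_j\rangle-\frac c2\|u_{n-1}-u_{j-1}\|^2\Big)\ge-\frac{\mu_0}2|I|\sum_{n\in I}d_n^2.\tag{3.7}$$
Since $M$ is $\eta$-monotone, it suffices to prove this with $F(u_{n-1})-F(u_{j-1})$ in place of $G_n-G_j$. Put $h_n=\eta(u_n,u_{n-1})$, so that $\|h_n\|\le\delta d_n$.

In case (i), we have $z_n-z_j=\eta(u_{n-1},u_{j-1})+h_n-h_j$. The claim follows from (2.4) and the Hilbert space inequality $\sum_{j<n}\|h_n-h_j\|^2\le|I|\sum_n\|h_n\|^2$, where all indices run over $I$.

In case (ii), let $v\in K$ be the mean of the points $u_n$, $n\in I$. Then
$$\sum_{j<n}\langle F(u_{n-1})-F(u_{j-1}),u_n-u_j\rangle=|I|\sum_n\langle F(u_{n-1})-F(v),u_{n-1}-v+h_n\rangle.$$
The claim follows from (2.4) and $\sum_{j<n}\|u_{n-1}-u_{j-1}\|^2\le2|I|\sum_n\|u_{n-1}-v\|^2$.

Multiply (3.7) by $p_{|I|}\zeta_{\min I}^2$ and sum over all $I$ with $|I|\ge2$. On the left, the third weight in (3.4) appears. On the right, we use (3.1) and $\zeta_{\min I}\le\zeta_n$. This gives
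$$\rho[\![\langle G_n-G_j,z_n-z_j\rangle]\!]\ge\frac c2V-(1+a)\mu_0S-O(\ell^{-1-a}).\tag{3.8}$$

*Step 5: conclusion.* The Lipschitz conditions give, for $n>j>\ell$,
$$|G_n-G_j|^2+|z_n-z_j|^2\le C_1\big(\|u_{n-1}-u_{j-1}\|^2+d_n^2+d_j^2\big),$$
where $C_1$ depends only on the constants listed in the theorem. Combining this with (3.5), (3.6), and (3.8), we obtain
$$\big(\mu-(1+a)\mu_0-\rho\kappa C_1\big)S+\frac12(c-\rho\kappa C_1)V\le O(\ell^{-1-a}).$$
Since $\mu_0<\mu$ and $\kappa\to0$ as $a\to0$, we can fix $a$ so that both coefficients are positive. Then $\sum_{n\ge2\ell}d_n^2\le S=O(\ell^{-1-a})$. By the Cauchy–Schwarz inequality, $\sum_{2\ell\le n<4\ell}d_n=O(\ell^{-a/2})$. Summation over dyadic blocks proves (3.3).

By (2.3) and Assumption 2.3(c), the sequences $\{x_n\}$ and $\{y_n\}$ satisfy the same estimate. They therefore converge, at the stated rate, to some $x$ and $y$. Since $\widetilde T(\hat u)$ is closed and $H(\widetilde T(u_n),\widetilde T(\hat u))\to0$, we have $x\in\widetilde T(\hat u)$. Likewise $y\in\widetilde A(\hat u)$. By Lemma 2.4, $N(x,y)=N(\hat x,\hat y)$, so $(\hat u,x,y)$ solves (2.1). □

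## 4. Divergence Analysis

### 4.1. Auxiliary Constructions

The counterexample has two ingredients. The first is a finite orbit which oscillates at every one of its $q^m$ steps, although it is driven by an operator of norm only $O(q)$. The second is a spiral along which infinitely many rescaled copies of this orbit can be placed. We regard $\mathbb C^m$ as the Euclidean space $\mathbb R^{2m}$.

**Lemma 4.1.** *Let $m\ge2$. There is $C=C(m)\ge1$ with the following property. For every integer $q\ge4$ there exist a linear mapping $\Gamma$ of $\mathbb C^m$, vectors $v_n,p_n\in\mathbb C^m$, and real numbers $h_n$, $0\le n\le q^m$, such that*

(i) *$p_{n-1}-p_n=\Gamma v_n$, $\|\Gamma\|\le Cq$, and $\langle\Gamma v,v\rangle\ge2|v|^2$ for all $v$;*

(ii) *$|v_n|\le1$, $|p_n|\le Cq^m$, and $0<h_{n-1}-h_n\le C$;*

(iii) *the first coordinate of $v_n$ is $\mathrm i^n$ times a real number not less than $1/C$;*

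(iv) *$h_j-h_i-\langle v_i,p_j-p_i\rangle>0$ for $i\ne j$.*

*Proof.* Put $\lambda=1-5q^{-m}$, $B_0=B_m=0$, and $B_l=5^l$ for $0<l<m$. For $0\le l<m$, put
$$\xi_l=\frac\pi2q^{-l},\qquad a_l=q^{l+1}B_l,\qquad b_l=q^l(B_{l+1}-B_l).$$
Define, coordinatewise,
$$v_n^{(l)}=m^{-1/2}\lambda^ne^{\mathrm in\xi_l},\qquad p_n^{(l)}=(a_l+\mathrm ib_l)v_n^{(l)},$$
and let
$$h_n=\frac12\langle p_n,v_n\rangle=\frac{\lambda^{2n}}{2m}\sum_la_l.$$
Since $e^{-10}\le\lambda^n\le1$ and $|a_l+\mathrm ib_l|=O(q^{l+1})$, assertions (ii) and (iii) hold.

Let $\Gamma$ be diagonal with entries $\gamma_l=(a_l+\mathrm ib_l)(\lambda^{-1}e^{-\mathrm i\xi_l}-1)$. Then $p_{n-1}-p_n=\Gamma v_n$. The second factor of $\gamma_l$ is $O(q^{-l})$, so $|\gamma_l|=O(q)$. Moreover,
$$\lambda\operatorname{Re}\gamma_l=a_l(1-\lambda)-a_l(1-\cos\xi_l)+b_l\sin\xi_l,$$
where $a_l(1-\cos\xi_l)\le2B_l$ and $1\le q^l\sin\xi_l\le2$. For $l\le m-2$, the right side is at least $B_{l+1}-3B_l\ge5$. For $l=m-1$, it is at least $(5-2-2)B_{m-1}\ge5$. This proves (i).

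Finally, let $t=j-i\ne0$. The expression in (iv), multiplied by $m$, equals
$$\frac12(\lambda^i-\lambda^j)^2\sum_la_l+\lambda^{i+j}\sum_l\big[a_l(1-\cos t\xi_l)+b_l\sin t\xi_l\big].$$
The first term is positive. Since $\xi_{l-1}=q\xi_l$, the last sum can be rearranged as
$$\sum_{l=1}^{m-1}q^{l-1}B_l\big[q^2(1-\cos t\xi_l)+\sin(qt\xi_l)-q\sin t\xi_l\big].$$
Taylor's formula in the unit disk gives $|z^q-1-q(z-1)|\le\frac12q^2|z-1|^2$ for $|z|=1$. Taking imaginary parts, we get $|\sin qx-q\sin x|\le q^2(1-\cos x)$ for real $x$. Thus every bracket in the rearranged sum is nonnegative. □

Now write $\mathbb R^{2m+1}=\mathbb C\oplus\mathbb R^{2m-1}$. For $k\ge3$, put
$$s_k=k^{-1/2},\qquad R_k=\frac1{\log k},\qquad\sigma_k=R_ks_k^2.$$
In the plane $\mathbb C$, put
$$z_k=R_k\exp(2\mathrm i\sqrt k),\qquad e_k=\exp(2\mathrm i\sqrt{k-1}).$$
Thus $z_k\to0$, while $\sum\sigma_k=\infty$. Let $J_k$ be the linear mapping of $\mathbb R^{2m+1}$ which multiplies the vector $\mathrm ie_k$ by $s_k$ and fixes its orthogonal complement. With $\varepsilon=1/200$, define
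$$U_k=e_k+\varepsilon J_k\mathbb B,\qquad W_k=z_k+\varepsilon\sigma_kJ_k^{-1}\mathbb B.$$
The sets $W_k$ converge to $\{0\}$.

**Lemma 4.2.** *There is $k_0$ such that, for all $k\ge k_0$,*

(i) *$\langle u,w-w'\rangle\ge\sigma_k/12$ whenever $u\in U_k$, $w\in W_k$, and $w'\in W_j$ with $j>k$;*

(ii) *$\langle e_k,w-z_k\rangle>0$ whenever $w\in W_{k-1}$.*

*Proof.* Let $k$ be large and $j>k$. We first show that
$$P:=\langle e_k,z_k-z_j\rangle\ge\frac16\big(s_k|z_k-z_j|+\sigma_k\big).\tag{4.1}$$
Put
$$\omega=2\sqrt k-2\sqrt{k-1},\qquad t=2\sqrt j-2\sqrt k,\qquad x=1-R_j/R_k,\qquad y=1-(1-x)e^{\mathrm it}.$$
Then $s_k\le\omega\le2s_k$, $t\ge s_k/2$, $|z_k-z_j|=R_k|y|$, and $P=R_k\operatorname{Re}(ye^{\mathrm i\omega})$.

If $t\le1$, then $|y|\le x+t$ and
$$\operatorname{Re}(ye^{\mathrm i\omega})=x\cos\omega+(1-x)\big(\cos\omega-\cos(\omega+t)\big)\ge\frac{x+(1-x)ts_k}2\ge\frac{s_k(x+t)}2.$$
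This implies (4.1).

If $t>1$, then $j>k+\sqrt k$, and so $x\ge s_k/(2\log k)\ge11s_k^2$. From $|1-y|=1-x$ we get $2\operatorname{Re}y\ge|y|^2+x$. Hence
$$\operatorname{Re}(ye^{\mathrm i\omega})\ge\frac12|y|^2+\frac{11}2s_k^2-2s_k|y|\ge s_k|y|+s_k^2,$$
and (4.1) holds again.

Let $u,w,w'$ be as in (i). We have $|u|\le2$, $|J_k^{-1}u|\le2$, and $|e_j-e_k|\le2|z_k-z_j|/R_k+4s_k$. Consequently,
$$|\langle u,\mathrm ie_j\rangle|\le s_k+2|e_j-e_k|\le9s_k+4|z_k-z_j|/R_k.$$
Using (4.1), we find
$$\begin{aligned}|\langle u-e_k,z_k-z_j\rangle|&\le\varepsilon\big(P+s_k|z_k-z_j|\big)\le7\varepsilon P,\\|\langle u,w-z_k\rangle|&\le2\varepsilon\sigma_k\le12\varepsilon P,\\|\langle u,w'-z_j\rangle|&\le\varepsilon\big(2\sigma_j+R_js_j|\langle u,\mathrm ie_j\rangle|\big)\le66\varepsilon P.\end{aligned}$$
Thus $\langle u,w-w'\rangle\ge(1-85\varepsilon)P\ge\sigma_k/12$.

For (ii), note that $\langle e_k,z_{k-1}-z_k\rangle=R_{k-1}-R_k\cos\omega\ge\sigma_k/3$. Since $|J_{k-1}^{-1}e_k|\le3$, we also have $|\langle e_k,w-z_{k-1}\rangle|\le3\varepsilon\sigma_{k-1}<\sigma_k/3$. □

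### 4.2. The Divergence Theorem

From now on, $I$ denotes the identity mapping.

**Theorem 4.3.** *Let $0<\theta<1$, and let $m$ be an integer with $m(1-\theta)>1$. Take*
$$E=K=\mathbb R^{2m+1},\qquad\eta(u,v)=u-v,\qquad N(x,y)=y,\qquad\widetilde A(u)=\{u\},\qquad\rho=1.$$
*There exist a monotone mapping $M$ such that $M-I$ is Hölder continuous with exponent $\theta$, a strongly convex $C^1$ function $\psi$, a fuzzy mapping $T$, and a point $u_0$ for which the following statements hold with $\varphi(u,v)=\langle Mu,v-u\rangle$.*

(i) *Assumption 2.3 is satisfied, with $\hat u=0$.*

(ii) *The iterates $u_n$ of Algorithm 2.2 starting from $u_0$ are uniquely determined, and $\sum|u_{n+1}-u_n|=\infty$.*

(iii) *For every $x_0\in\widetilde T(u_0)$ and every choice of selections permitted by (2.3), the set of cluster points of $\{x_n\}$ is a circle of radius one.*

*Proof.* We first construct the points $u_n$, together with points $w_n$ which will become $\psi'(u_n)-u_n$. We then construct $\psi$, $M$, and $T$.

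*Step 1: the orbit.* Starting from $w_{-1}=z_{k_0}$, we define vectors $u_n\ne0$ and $w_n$, and numbers $c_n>0$, for $n\ge0$. We write $g_n=w_{n-1}-w_n$ and
$$\Phi(i,j)=\begin{cases}\sum_{i<n\le j}\big(\langle u_i,g_n\rangle-c_n\big),&j\ge i,\\[2pt]\sum_{j<n\le i}\big(c_n-\langle u_i,g_n\rangle\big),&j<i.\end{cases}$$

The indices are divided into *rounds* $k=k_0+1,k_0+2,\dots$. Each round consists of a straight stage followed by a rotating stage. Every stage has a size $r>0$ and a linear mapping $L$ such that, on this stage,
$$|u_n|\le2r,\qquad g_n=Lu_n,\qquad\langle Lv,v\rangle\ge2|v|^2\quad\text{for all }v.\tag{4.2}$$
While describing a stage, we number its indices $1,\dots,\nu$ and denote by $w_0$ the last point already constructed.

*The straight stage of round $k$* starts from $w_0\in W_{k-1}$. Put $y=w_0-z_k$ and $P=\langle e_k,y\rangle$. By Lemma 4.2(ii), $P>0$. The vector $2y/P-2e_k$ is orthogonal to $e_k$, so there is $L$ such that $L-2I$ is skew-adjoint and $Le_k=2y/P$. Choose $r=r_0>r_1>\dots>r_\nu>0$ with $r_1+\dots+r_\nu=P/2$, and set
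$$u_n=r_ne_k,\qquad g_n=2r_ny/P,\qquad c_n=r_n(r_n+r_{n-1}).$$
The points $w_n$ move along a segment and end at $z_k$. The number $\langle u_i,g_n\rangle-c_n=r_n(2r_i-r_n-r_{n-1})$ is positive for $i<n$ and negative for $i\ge n$. Hence
$$\Phi(i,j)>0\qquad(1\le i\le\nu,\ 0\le j\le\nu,\ i\ne j).\tag{4.3}$$

*The rotating stage of round $k$* starts from $z_k$. Identify $e_k^\perp$ isometrically with $\mathbb C^m$, in such a way that the first coordinate plane is orthogonal to the vector $\mathrm ie_k$. Apply Lemma 4.1 with a large $q$, and put
$$\nu=q^m,\qquad r=\frac{\varepsilon\sigma_k}{(2+2C)q^m}.\tag{4.4}$$
Define
$$u_n=r(e_k+\varepsilon J_kv_n),\qquad w_n=z_k-2nre_k+r\varepsilon J_k^{-1}(p_n-p_0),\qquad c_n=2r^2+r^2\varepsilon^2(h_{n-1}-h_n).$$
Then $u_n\in rU_k$, $|u_n|\ge r$, and $w_n\in W_k$. Let $Le_k=2e_k$, and let $L=J_k^{-1}\Gamma J_k^{-1}$ on $e_k^\perp$. Then (4.2) holds and $\|L\|\le Ckq$. Since
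$$\Phi(i,j)=r^2\varepsilon^2\big(h_j-h_i-\langle v_i,p_j-p_i\rangle\big),$$
inequality (4.3) holds on this stage too.

For a stage of either kind, put $\Lambda=\|L\|+2$, $r_-=\min|u_n|$, and $r_+=2r$. Its *shell* is the set
$$Z=\{u:r_-e^{-\Lambda}\le|u|\le12\Lambda r_+\}.$$
Once the earlier stages are fixed, the three numbers $r$, $\Lambda r^{1-\theta}$, and $\sum_{n=1}^\nu c_n$ can be made arbitrarily small together. For a straight stage, this is because $L$ does not depend on $r$ and $\sum c_n\le rP$. For a rotating stage, we let $q\to\infty$ and use $\sum c_n=O(r)$ and $\Lambda r^{1-\theta}=O(q^{1-m(1-\theta)})$.

We may therefore choose the stages successively so that the following conditions hold.

(S1) If $n$ belongs to a later stage than $i$, then $|u_n|\le|u_i|/2$ and $\langle u_n,g_i\rangle<c_i$.

(S2) If $i$ belongs to round $k$, and $n$ belongs to a later stage which is the rotating stage of round $k$ or the straight stage of round $k+1$, then $\langle u_i,g_n\rangle>c_n$.

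(S3) If $i$ belongs to round $k$, the sum of the $c_n$ over all later rounds is less than $\langle u_i,e_k\rangle\sigma_k/12$.

(S4) In round $k$ we have $r\le2^{-k}$ and $\Lambda r^{1-\theta}\le1$. Each shell lies strictly inside the inner sphere of the preceding shell.

Conditions (S1) and (S4) are immediate. For (S3), allow the $t$-th stage after round $k$ the fraction $2^{-t-1}$ of the bound. Each stage is then subject to only finitely many restrictions. In the first case of (S2), $\langle u_i,g_n\rangle=2r|u_i|$ and $c_n\le(2+C)r^2$. In the second case, $\langle u_i,g_n\rangle=2r_n\langle u_i,y\rangle/P$ and $c_n\le2rr_n$, where $\langle u_i,y\rangle>0$ by Lemma 4.2(i). In both cases a small $r$ suffices.

By construction, $u_n\to0$ and $w_n\to0$. The mapping $J_k$ does not change the first coordinate in $\mathbb C^m$. Thus Lemma 4.1(iii) shows that, within a rotating stage,
$$|u_n-u_j|\ge r\varepsilon/C\qquad\text{if }n\not\equiv j\pmod4.\tag{4.5}$$
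By (4.4), round $k$ contributes at least a fixed positive multiple of $\sigma_k$ to the length of $\{u_n\}$. The length is therefore infinite.

*Step 2: the function $\psi$.* Put $\bar c_n=\sum_{j>n}c_j$. Let $u_\infty=w_\infty=0$ and $\bar c_\infty=0$. The formula
$$\Phi(i,j)=\langle u_i,w_i-w_j\rangle+\bar c_j-\bar c_i$$
extends $\Phi$ to $i,j\in\{0,1,\dots,\infty\}$. We claim that $\Phi(i,j)>0$ whenever $i\ne j$.

For $j<i<\infty$, this follows from (4.3) and (S1). Also, $\Phi(\infty,j)=\bar c_j>0$.

Now let $j>i$, where $i$ belongs to round $k$, and let $n_k$ be the last index of this round. If $j$ does not go beyond the straight stage of round $k+1$, the claim follows from (4.3) and (S2). In particular, $\Phi(i,n_k)\ge0$. For all later $j$, including $j=\infty$, the point $w_j$ lies in the closed convex hull of $\bigcup_{k'>k}W_{k'}$. Since $u_i\in\langle u_i,e_k\rangle U_k$ and $w_{n_k}\in W_k$, Lemma 4.2(i) and (S3) give
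$$\Phi(i,j)\ge\Phi(i,n_k)+\langle u_i,w_{n_k}-w_j\rangle-\bar c_{n_k}>0.$$
This proves the claim.

As $\Phi(i,j)+\Phi(j,i)=\langle u_i-u_j,w_i-w_j\rangle$, the points $u_n$ are distinct. On the compact set $\{u_n:0\le n\le\infty\}$, define the continuous functions $w(u_n)=w_n$ and $\chi(u_n)=\langle u_n,w_n\rangle-\bar c_n$. Then
$$\chi(u_i)-\chi(u_j)-\langle w_j,u_i-u_j\rangle=\Phi(i,j).$$
By Lemma 2.6, $\chi$ extends to a convex $C^1$ function with $\chi'(u_n)=w_n$. We take $\psi(u)=\chi(u)+|u|^2/2$.

*Step 3: the operator $M$.* Fix a stage, with shell $Z$. Let $a(t)$ be the continuous function which equals $1$ on $[r_-,2r_+]$, vanishes outside $[r_-e^{-\Lambda},3r_+]$, is affine in $\log t$ on $[r_-e^{-\Lambda},r_-]$, and is affine in $t$ on $[2r_+,3r_+]$. Put
$$b(t)=\max\big\{t,\min\{6\Lambda(t-r_+),12\Lambda r_+\}\big\},$$
$$M_Z(u)=a(|u|)(L-2I)u+b(|u|)\frac u{|u|},\qquad M_Z(0)=0.$$
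Then $M_Z=I$ outside $Z$, and $M_Zu_n=g_n-u_n$ on this stage. Off finitely many spheres we have, with $t=|u|$,
$$\langle M_Z'(u)h,h\rangle\ge\big(\min\{b'(t),b(t)/t\}-\Lambda t|a'(t)|\big)|h|^2\ge0.$$
Indeed, on $(r_-e^{-\Lambda},r_-)$ we have $b(t)=t$ and $\Lambda t|a'|=1$. On $(2r_+,3r_+)$ the minimum is at least $3\Lambda$, and $t|a'|\le3$. Elsewhere $a'=0$ and $b'\ge0$. Thus $M_Z$ is monotone.

The mapping $M_Z-I$ is bounded by $15\Lambda r_+$ and is $11\Lambda$-Lipschitz. Its $\theta$-Hölder constant is therefore at most $60\Lambda r^{1-\theta}\le60$. Define
$$M=I+\sum_Z(M_Z-I).$$
The shells are disjoint, so at most two terms of the sum are involved at any pair of points. Hence $M-I$ is $\theta$-Hölder, and $M0=0$. Near every nonzero point, $M$ coincides with $I$ or with some $M_Z$. Thus $M$ is monotone along every segment avoiding $0$, and by continuity it is monotone everywhere.

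For these data, (2.2) is the equation
$$\psi'(u_{n+1})+Mu_{n+1}=\psi'(u_n)-u_n.$$
Our sequence satisfies it, because the left side is $w_{n+1}+g_{n+1}$ and the right side is $w_n$. The solution $u_{n+1}$ is unique, since $\psi'+M$ is strongly monotone. This proves (ii).

*Step 4: the fuzzy mapping $T$.* Let $\mathbb T$ be the unit circle of the plane $\mathbb C\subset\mathbb R^{2m+1}$. Put $X_n=\mathbb T$ on the straight stages and for $n=\infty$. On a rotating stage of size $r$, put $Q=\lceil1/r\rceil\ge2$ and
$$X_n=\{\zeta\in\mathbb T:\zeta^Q=\mathrm i^n\}.$$
On such a stage $H(X_n,\mathbb T)\le\pi r\le\pi|u_n|$.

We check that $u_n\mapsto X_n$ is Lipschitz. It is constant on each straight stage. Within a rotating stage, either $X_n=X_j$, or (4.5) applies and $H(X_n,X_j)\le2\pi r$. If $j$ belongs to a later stage than $n$, or $j=\infty$, then (S1) gives
$$H(X_n,X_j)\le2\pi|u_n|\le4\pi|u_n-u_j|.$$
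Let $\widetilde T$ be the extension provided by Lemma 2.7, and let $T_u$ be the characteristic function of $\widetilde T(u)$.

Since $M$ is monotone, $\varphi$ is skew-symmetric. Assumption 2.3 now holds with $\alpha=\beta=\delta=\mu=1$, $\tau=2$, and $\hat u=0$; condition (e) reads $0<\rho<4/3$. This proves (i).

Finally, let $x_n\in X_n$ satisfy (2.3), so that $|x_{n+1}-x_n|\le2H(X_n,X_{n+1})$. Within a straight stage, $x_{n+1}=x_n$. Within a rotating stage,
$$X_{n+1}=e^{\mathrm i\pi/(2Q)}X_n,\qquad H(X_n,X_{n+1})=2\sin\frac\pi{4Q}.$$
Every point of $X_{n+1}$ other than $e^{\mathrm i\pi/(2Q)}x_n$ is at distance at least $2\sin(3\pi/(4Q))>4\sin(\pi/(4Q))$ from $x_n$. Hence the choice
$$x_{n+1}=e^{\mathrm i\pi/(2Q)}x_n$$
is forced.

During the rotating stage of round $k$, the argument of $x_n$ thus increases by $(q^m-1)\pi/(2Q)$. By (4.4), this is at least a fixed positive multiple of $\sigma_k$. On entering and on leaving the stage, $x_n$ moves by at most $2\pi r\le2\pi2^{-k}$, and these displacements are summable. Therefore the arguments of the $x_n$ can be chosen so that they tend to $+\infty$ with increments tending to zero. It follows that the set of cluster points of $\{x_n\}$ is $\mathbb T$, which proves (iii). □

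*Remark 4.4.* (i) In Theorem 4.3 the space is finite-dimensional, $K=E$, the mappings $N$ and $\eta$ are linear, $\psi$ is of class $C^1$, and $\varphi$ is continuous and affine in its second argument. Hence the remaining continuity, convexity, and interior conditions of [8, Theorem 4.3] hold as well. Taking $m=2$, we see that its assertion about $\{x_n\}$ is false already in $\mathbb R^5$. Its assertion that $u_n\to\hat u$ is not affected.

(ii) Theorem 3.2 establishes the full conclusion of [8, Theorem 4.3], with a rate, under the hypotheses stated there. With $M=0$ it covers the ordinary mixed problems, in which $\varphi(u,v)=f(v)$. The two theorems together show that, for bifunctions of the form (3.2) with $\eta(u,v)=u-v$, the only Hölder exponent $\theta\in(0,1]$ of $M$ which guarantees finite length in all dimensions is $\theta=1$.

(iii) We do not know whether five is the least dimension in which the length can be infinite. Nor do we know whether Theorem 3.2 holds for nonlinear $\eta$ in every reflexive Banach space.
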